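\documentclass[11pt]{article}
\usepackage{times,latexsym,amsmath,amsfonts,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\ind}[1]{\strut\hspace{#1cm}}
\def\Bin{\mathrm{Bin}}
\def\Hyp{\mathrm{Hyp}}
\def\Cov{\mathrm{Cov}}
\def\Ex{\mathrm{I\!E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\XX{\mathcal{X}}
\def\lr{\le_{\rm lr}}

\begin{document}

\title{Shortest Exact Confidence Intervals in Discrete Models\\ --
Existence, Monotonicity and Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.}
Sterne's exact confidence sets have minimal total length, but they may have gaps, and filling the gaps destroys optimality. We show that in every discrete exponential family with log-concave weights, and at every level, the minimum is attained by intervals with monotone bounds. If the parameter space is the real line, log-concavity is also necessary. The intervals come from one explicit rule and are computed by two binary searches. For binomial data the rule meets Blyth and Still's (1983) requirements of minimal total length, equivariance and monotonicity in the count and the sample size, for all sample sizes and levels. For odds ratios it yields shortest intervals which are monotone in all four cells of the table. A tail inequality for sums of Bernoulli variables shows that in these models each one-sided error probability is within two point probabilities of $\alpha/2$.

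\paragraph{AMS 2000 subject classification:} 62F25, 60E15.

\paragraph{Key words:}
Binomial distribution, discrete exponential family, hypergeometric distribution, log-concavity, minimal total length, odds ratio, Sterne's method.

\section{Introduction}

An exact confidence set for the parameter of a discrete distribution has minimal total length if it inverts acceptance regions with as few points as possible. Sterne (1954) chose the most probable points. The resulting sets need not be intervals, and their bounds may move in the wrong direction when an observation is added; see Vos and Hudson (2008), Fay (2010) and Thulin and Zwanzig (2017). D\"umbgen (2021) analyzed Sterne's p-value in exponential families with log-concave weights and computed the convex hull of the confidence set. Whenever there is a gap, this hull is longer than the minimum. One is left with the question whether the minimum can be attained by well-behaved intervals.

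Answers exist for particular models. Crow (1956) and Crow and Gardner (1959) removed the gaps in the binomial and Poisson case by shifting acceptance regions; see also Casella (1986) and Schilling and Doi (2014). Blyth and Still (1983) asked in addition for equivariance, for monotonicity in the count and in the sample size $n$, and for nearly equal tails. They tabulated such intervals for $n \le 30$ at levels 95\% and 99\%. The closest theorem known to us is that of Bartroff et al.\ (2022), who proved that shifting always succeeds for the number of marked items in the hypergeometric model. We are not aware of a corresponding theorem for odds ratios or general families, nor of a proof that minimal length is always compatible with monotonicity in the sample size.

The present paper provides both. We define one rule which assigns to any log-concave distribution an acceptance region of minimal size. This region moves monotonically under exponential tilting, which gives shortest intervals in the whole class considered by D\"umbgen (2021). For sums of Bernoulli variables it also moves monotonically when the weights are multiplied by a linear function. This is what happens when one observation is removed from a binomial sample or from a two-by-two table.

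Section~\ref{Setting} fixes the setting. Section~\ref{Main} contains the rule and the main results, and it shows that three further requirements cannot be added. An algorithm is derived in Section~\ref{Computation} and illustrated in Section~\ref{Examples}. The proofs are collected in Section~\ref{Proofs}.

\section{The general setting}
\label{Setting}

Let $\XX$ be an interval of at least two integers, with weights $w_x > 0$ for $x \in \XX$ and $w_x := 0$ otherwise. We assume that the set $\Theta$ of all $\theta$ with $\sum_x w_x e^{\theta x} < \infty$ is a nonempty open interval. The distribution $P_\theta$ has weights $f_\theta(x) \propto w_x e^{\theta x}$ and distribution function $F_\theta$. Its \emph{tilts} are the other members of the family. Two different points $k, x \in \XX$ are equally probable at
\[
	\theta_{k,x} \ := \ \frac{\log w_x - \log w_k}{k - x} .
\]
The weights are \emph{log-concave} if $w_{x+1}/w_x$ is nonincreasing in $x \in \XX$. Throughout, $\alpha \in (0,1)$ and $\gamma := 1 - \alpha$, and monotonicity is meant in the weak sense.

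\paragraph{Models.}
Binomial, Poisson and negative binomial distributions (with shape at least one) have log-concave weights. So do the conditional distributions for the log-odds ratio $\theta$ of a two-by-two table $\mathbf{n} = (n_{11},n_{12};n_{21},n_{22})$. Given the margins, the upper left entry equals $n_{11} + t$ with probability
\begin{equation}
\label{eq:table}
	P_\theta^{\mathbf{n}}\{t\} \ \propto \
	\frac{e^{\theta t}}{(n_{11}+t)! \, (n_{12}-t)! \, (n_{21}-t)! \, (n_{22}+t)!} ,
\end{equation}
the observed value being $t = 0$. For odds ratios, exactness and optimality always refer to this conditional model.

A \emph{Bernoulli sum} is the distribution of an integer plus finitely many independent Bernoulli variables. Equivalently, the support is finite and the generating function has only real zeros. Bernoulli sums are log-concave, and the class is closed under tilting and reflection. It contains the hypergeometric distributions (Vatutin and Mikhailov, 1982), hence the distributions \eqref{eq:table}, and hence the conditional distributions for the common odds ratio of several tables.

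\paragraph{Shortest confidence sets.}
Let $m(\theta)$ be the minimal cardinality of a set with $P_\theta$-probability at least $\gamma$. If $x \mapsto C(x)$ is a $(1-\alpha)$-confidence set with Borel values, then for any measure $\nu$ on $\Theta$,
\[
	\sum_{x \in \XX} \nu(C(x))
	\ = \ \int \#\{x : \theta \in C(x)\} \, \nu(d\theta)
	\ \ge \ \int m(\theta) \, \nu(d\theta) .
\]
We call $C$ \emph{shortest} if the two integrands agree Lebesgue almost everywhere. Then $C$ minimizes the total length among all exact confidence sets, in every smooth parametrization at once. In the binomial model with length measured in $p$, this is Crow's criterion.

For comparison, let $b_\alpha(x)$ solve $F_\theta(x) = \alpha$, and let $a_\alpha(x)$ solve $F_\theta(x-1) = 1 - \alpha$, with the usual conventions at the ends of $\XX$. The interval of Clopper and Pearson (1934) is $[a_{\alpha/2}(x), b_{\alpha/2}(x)]$.

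\paragraph{Windows.}
A \emph{window} is a finite nonempty interval $K = [c,d]$ of integers. Its extensions are $K^- := [c-1,d]$ and $K^+ := [c,d+1]$. We write $K \le K'$ if both endpoints are ordered in this way, and $K < K'$ if in addition $K \ne K'$.

Let $P$ be a distribution with log-concave weights $f$. For $k \ge 1$ let $h_k$ be the smallest $c$ with $f(c+k) < f(c)$, and put $H_k = H_k(P) := [h_k, h_k+k-1]$. The following facts will be used throughout.

\begin{description}
\item[(W1)] $P[c,c+k-1]$ is nondecreasing in $c \le h_k$, and it is strictly decreasing in $c \ge h_k$ until it vanishes. Thus $H_k$ is the rightmost most probable window of size $k$.
\item[(W2)] No set of $k$ points is more probable than $H_k$, and $H_{k+1} \in \{H_k^-, H_k^+\}$.
\item[(W3)] Let $Q$ have log-concave weights $g$, and suppose that $P \lr Q$, that is, $f(y)g(x) \le f(x)g(y)$ for $x < y$. Then $H_k(P) \le H_k(Q)$.
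\end{description}

\noindent
Indeed, (W1) holds because $f(c+k)/f(c)$ is nonincreasing on the support, and (W2) follows from unimodality. If $c := h_k(Q) < h_k(P)$, then $P \lr Q$ gives $f(c) > 0$ and $f(c+k)/f(c) \le g(c+k)/g(c) < 1$, a contradiction. This proves (W3).

Finally, we put
\[
	D_P(K) \ := \ \Cov_P \bigl( X, 1_{[X \in K]} \bigr) ,
\]
where $X$ has distribution $P$. Then $D_\theta(K) := D_{P_\theta}(K)$ is the derivative of $P_\theta(K)$ with respect to $\theta$.

\section{Shortest confidence intervals}
\label{Main}

\subsection{The rule}

For a log-concave distribution $P$, let $m = m(P)$ be the smallest $k$ with $P(H_k) \ge \gamma$. If $m = 1$, we set $A(P) := H_1$. Otherwise, consider
\[
	K \ = \ [c,d] \ := \ H_{m-1} ,
\]
the best window which is one point too short. Sterne's method extends $K$ by its more probable neighbor. We call $P$ \emph{flexible} if $K^-$ and $K^+$ both have probability at least $\gamma$ under $P$, and also under the tilt of $P$ which makes $c-1$ and $d+1$ equally probable. We define
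\[
	A(P) \ := \ \begin{cases}
		K^+ & \text{if $P$ is flexible and} \ D_P(K) \le 0 , \\
		K^- & \text{if $P$ is flexible and} \ D_P(K) > 0 , \\
		H_m & \text{if $P$ is not flexible} .
	\end{cases}
\]
The tilt in question exists whenever $f(c-1), f(d+1) > 0$. For $f(c-1) \le f(d)$ and $f(d+1) < f(c)$, so $\log f$ is not affine on $[c-1,d+1]$, and the tilted weights decay geometrically on both sides. For Bernoulli sums the requirement on the tilt is redundant, see Lemma~\ref{Darroch}.

The window $A(P)$ has probability at least $\gamma$ and exactly $m$ points. Hence
\[
	C_\alpha^*(x) \ := \ \{\theta \in \Theta : x \in A(P_\theta)\}
\]
is a shortest $(1-\alpha)$-confidence set. If there is a choice, the rule extends $K$ to the right precisely when $P_\theta(K)$ has reached or passed its maximum as a function of $\theta$. The equation $D_\theta(K) = 0$ is the classical condition for unbiasedness (Lehmann, 1986). Its solutions also occur in Thulin and Zwanzig's (2017) criterion for unimodal p-value functions.

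\subsection{Main properties}

\begin{Theorem}
\label{Existence}
\textbf{(a)} \ If the weights are log-concave, then $A(P_\theta) \le A(P_\eta)$ whenever $\theta < \eta$. Consequently, $C_\alpha^*(x)$ is an interval with the bounds
\[
	a_\alpha^*(x) := \inf\{\theta : \max A(P_\theta) \ge x\} , \qquad
	b_\alpha^*(x) := \sup\{\theta : \min A(P_\theta) \le x\} ,
\]
and these are nondecreasing in $x$.

\noindent
\textbf{(b)} \ The bounds are equivariant: For the reflected weights $(w_{-y})_y$ and the observation $-x$ they equal $-b_\alpha^*(x)$ and $-a_\alpha^*(x)$.

\noindent
\textbf{(c)} \ Conversely, let $\Theta = \R$, and suppose that for every $\alpha$ there is a shortest confidence set consisting of intervals with nondecreasing bounds. Then the weights are log-concave.
\end{Theorem}

The infimum and supremum are taken within $\Theta$, with $\inf \emptyset := \sup\Theta$ and $\sup \emptyset := \inf\Theta$. Since $A(P) \supset H_1$, the interval contains all parameters for which $x$ is the unique mode.

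The next theorem compares distributions from different families.

\begin{Theorem}
\label{Linear}
Let $P$ be a Bernoulli sum, and let $\ell$ be an affine function which is nonnegative and not identically zero on the support of $P$. Let $P^\ell$ have weights proportional to $\ell(x) P\{x\}$. Then $A(P) \le A(P^\ell)$ if $\ell$ is increasing, and $A(P^\ell) \le A(P)$ if $\ell$ is decreasing.
\end{Theorem}

\begin{Corollary}
\label{Data}
The following statements hold for every $\alpha \in (0,1)$.

\noindent
\textbf{(a)} \ The bounds for $x$ successes in $n$ binomial trials satisfy
\[
	b_\alpha^*(x,n+1) \ \le \ b_\alpha^*(x,n) \ \le \ b_\alpha^*(x+1,n+1) ,
\]
and the same is true for $a_\alpha^*$.

\noindent
\textbf{(b)} \ Both bounds for the odds ratio are nondecreasing in $n_{11}$ and in $n_{22}$, and nonincreasing in $n_{12}$ and in $n_{21}$.

\noindent
\textbf{(c)} \ Let $\Hyp(N,R,n)$ be the law of the number of marked items in a sample of size $n$ from $N$ items, $R$ of which are marked. Then $A(\Hyp(N,R,n))$ is nondecreasing in $R$ and nonincreasing in $N$. Moreover, $A(\Bin(n,p))$ is nondecreasing in $n$. Hence inverting the rule gives exact confidence intervals for each of the integer parameters $R$, $N$ and the binomial $n$, with acceptance regions of minimal size at every parameter value.
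\end{Corollary}

For the parameter $R$, the existence of such intervals is due to Bartroff et al.\ (2022). For the population size $N$, Wang (2015) constructed admissible two-sided intervals.

A common objection to short intervals is that they do not control the two one-sided errors; see Fay and Hunsberger (2021). For Bernoulli sums the imbalance is always small.

\begin{Theorem}
\label{Tails}
Let $P$ be a Bernoulli sum or a Poisson distribution, with weights $f$ and distribution function $F$.

\noindent
\textbf{(a)} \ Suppose that $f(x) > 0$ and $f(x) \ge f(y)$. Then
\begin{align*}
	P(X > y) \ &\le \ P(X < x) + f(y) \quad\text{if} \ x < y , \\
	P(X < y) \ &\le \ P(X > x) + f(y) \quad\text{if} \ x > y .
\end{align*}

\noindent
\textbf{(b)} \ The window $A(P) = [c,d]$ satisfies
\[
	F(c-3) \ \le \ \alpha/2 \ < \ F(c+1) , \qquad
	P(X \ge d+3) \ \le \ \alpha/2 \ < \ P(X \ge d-1) .
\]
In the corresponding families, therefore,
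\[
	a_{\alpha/2}(x-1) \le a_\alpha^*(x) \le a_{\alpha/2}(x+2) , \qquad
	b_{\alpha/2}(x-2) \le b_\alpha^*(x) \le b_{\alpha/2}(x+1) ,
\]
each inequality being valid whenever its arguments lie in $\XX$.
\end{Theorem}

Part~(a) also compares the two common versions of Fisher's exact test. Let $f(x+1) > f(x) > 0$, and let $k$ be the smallest integer above $x$ with $f(k) \le f(x)$. Applying (a) to the pairs $(x,k)$ and $(k-1,x)$ shows that Sterne's p-value $F(x) + P(X \ge k)$ lies between $2F(x-1)$ and $2F(x) + f(x)$.

\subsection{Requirements which cannot be added}

\paragraph{Nestedness, and inclusion in the Clopper--Pearson interval.}
Blaker (2000) observed that the Blyth--Still intervals are not nested in $\alpha$. In the Poisson model with mean $\lambda$, no system of shortest intervals has either of the two properties named above.

To see this, fix $d \ge 2$ and put $K := [1,d]$ and $\lambda_0 := (d!)^{1/d} \le (d+1)/2$. At $\lambda_0$ we have $f(0) = f(d) > P(X > d)$. On a right neighborhood of $\lambda_0$, the function $P_\lambda(K)$ is strictly decreasing, $P_\lambda(X > d) < P_\lambda\{0\}$, and $K$ and $[0,d]$ are the unique most probable sets of their sizes. Choose $\lambda_1$ in this neighborhood and set $\gamma := P_{\lambda_1}(K)$.

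Slightly below $\lambda_1$, the only minimal acceptance region is $K$, and for small $\lambda$ it is $\{0\}$. So a shortest confidence interval has $C(0) \subset (0,\lambda_1)$. Slightly above $\lambda_1$, its acceptance region has more than $d$ points and omits $0$, so it contains some $y > d$. The Clopper--Pearson method rejects $y$, because $P_\lambda(X > d) < \alpha/2$. Furthermore, for $\lambda_2$ slightly above $\lambda_1$, consider the higher level $P_{\lambda_2}[0,d]$. At that level $[0,d]$ is the only minimal acceptance region just below $\lambda_2$, and this contradicts nestedness.

Our intervals are nested up to one count: If $\alpha' < \alpha$, then $b_\alpha^*(x) \le b_{\alpha'}^*(x+1)$ and $a_\alpha^*(x) \ge a_{\alpha'}^*(x-1)$. This follows from (W2) and $H_{m-1} \subset A(P)$.

\paragraph{Monotonicity for stratified tables.}
Theorems~\ref{Existence} and \ref{Tails} cover the common odds ratio $\rho$ of several tables, but Corollary~\ref{Data}~(b) has no such extension. Let $\alpha = 0.05$, and suppose that a system of shortest intervals is monotone in all cells of two strata.

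Consider the pair of tables $(1,0;0,20)$, $(1,0;19,1)$. Deleting the observation in the last cell of the second table makes that table degenerate. What remains is one Bernoulli success with odds $\rho/20$, for which a shortest interval has lower bound at least $20/19$. By monotonicity the original pair excludes $\rho = 1$. The pair $(0,1;1,19)$, $(0,1;20,0)$ has the same margins. Deleting the observation in the third cell of its first table shows in the same way that its upper bound is at most $19/20$. Under $\rho = 1$ the two pairs have total probability $40/441 > 0.05$, so the system is not exact.

\section{Computation of the bounds}
\label{Computation}

By equivariance it suffices to treat $b_\alpha^*(x)$, and this equals $\sup\Theta$ if $x = \max(\XX)$. Let $x < \sup(\XX)$, and let $w_{y+1}/w_y$ be strictly decreasing. For $k \in \XX$ with $k > x$ define
\[
	g(k) \ := \ P_{\theta_{k,x}}[x+1,k] .
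\]
If $\XX$ is unbounded above, we assume that $g(k) \to 1$. For the Poisson family this was verified by D\"umbgen (2021). He showed that the values of Sterne's p-value function at its jump points $\theta_{k,x}$ decrease in $k$. Here we need the right-sided limits, which are the numbers $1 - g(k)$.

\begin{Theorem}
\label{Formula}
\textbf{(a)} \ The function $g$ is nondecreasing. If $g < \gamma$ throughout, then $b_\alpha^*(x) = b_\alpha(x)$.

\noindent
\textbf{(b)} \ Otherwise let $k$ be the smallest integer with $g(k) \ge \gamma$. If $k = x+1$, then $b_\alpha^*(x) = \theta_{x+1,x}$. If $k > x+1$, put $K := [x+1,k-1]$ and
\[
	T \ := \ \bigl\{ \theta \in [\theta_{k-1,x}, \theta_{k,x+1}] :
		P_\theta(K^-) \ge \gamma, \ P_\theta(K^+) \ge \gamma \bigr\} .
\]
Then $T$ is a compact interval containing $\theta_{k,x}$, and $b_\alpha^*(x)$ is the smallest maximizer of $\min\{P_\theta(K), \gamma\}$ over $\theta \in T$.
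\end{Theorem}

\paragraph{First stage.}
By part~(a), the integer $k$ is found by binary search.

\paragraph{Second stage.}
If $k > x+1$, the bisection in Table~\ref{Code} returns a number $b$ with $0 \le b - b_\alpha^*(x) \le \delta$, for a given precision $\delta > 0$. Its correctness follows from part~(b) and Lemma~\ref{Unimodal} below. The effort is of the same order as for the hull of Sterne's set, and the bounds for other values of $x$ are not needed.

\begin{table}[ht]
\centering
\begin{tabular}{|l|} \hline
\ind{0} $b' \leftarrow \theta_{k-1,x}$, \ $b \leftarrow \theta_{k,x+1}$\\
\ind{0} while $b - b' > \delta$ do\\
\ind{1} $\eta \leftarrow (b' + b)/2$\\
\ind{1} if $\eta < \theta_{k,x}$ and $P_\eta(K^+) < \gamma$ then $b' \leftarrow \eta$\\
\ind{1} else if $\eta > \theta_{k,x}$ and $P_\eta(K^-) < \gamma$ then $b \leftarrow \eta$\\
\ind{1} else if $P_\eta(K) < \gamma$ and $D_\eta(K) > 0$ then $b' \leftarrow \eta$\\
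\ind{1} else $b \leftarrow \eta$\\
\ind{0} end while\\\hline
\end{tabular}
\caption{Second stage, with $K = [x+1,k-1]$.}
\label{Code}
\end{table}

\section{Examples}
\label{Examples}

In this section $\alpha = 0.05$.

\paragraph{Binomial parameters.}
Here $D_\theta([c,d])$ is a positive multiple of $\Bin(n-1,p)\{c-1\} - \Bin(n-1,p)\{d\}$. For $x = 0$ and $n = 13, 14$ one finds $k = 7$, and the upper bounds for $p$ are as follows:
\[
	\begin{array}{|c||c|c|c|} \hline
	n & \text{Clopper--Pearson} & \text{Sterne} & \text{new} \\\hline
	13 & 0.247 & 0.225 & 0.225 \\
	14 & 0.232 & 0.238 & 0.224 \\\hline
	\end{array}
\]
Sterne's method rejects $p = 0.23$ after 13 failures but accepts it after a 14th failure. Corollary~\ref{Data} excludes such reversals.

\paragraph{Poisson parameters.}
Now $D_\theta([c,d]) = \lambda \bigl( f_\theta(c-1) - f_\theta(d) \bigr)$, so $P_\theta(K)$ is decreasing on $T$. The upper bound is therefore the smallest $\lambda \ge ((k-1)!/x!)^{1/(k-1-x)}$ under which $[x+1,k]$ has probability at least $\gamma$. For $x = 0$ we get $k = 8$ and the bound $(7!)^{1/7} = 3.380$, compared with $3.764$ for Sterne and $3.689$ for Clopper--Pearson. Individual bounds may also be wider than Sterne's: The lower bound for $x = 8$ is $3.380$ rather than $3.764$.

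\paragraph{Odds ratios.}
For $7$ events among $262$ subjects versus $30$ among $494$, Fay and Hunsberger (2021) report Sterne's confidence set $(0.177, 0.993) \cup (1.006, 1.014)$. The usual two-sided Fisher test rejects the odds ratio one, whereas the hull contains it. Here $x = 7$, $k = 19$ and $K = [8,18]$, and the gap is the set on which $P_\theta(K) \ge \gamma$. By Theorem~\ref{Formula}, our upper bound is $0.993$.

\section{Proofs}
\label{Proofs}

Within one family we write $A_\theta$ and $H_k(\theta)$ for $A(P_\theta)$ and $H_k(P_\theta)$, and we call $\theta$ flexible if $P_\theta$ is. The auxiliary Lemmas~\ref{Unimodal}--\ref{Binomial} are stated and proved after the main results.

\begin{proof}[\bf Proof of Theorem~\ref{Existence}]
\emph{Step 1: If $\theta < \eta$ and $m(\theta) = m(\eta) = m$, then $A_\theta \le A_\eta$.}
By (W3) this is clear if $m = 1$, or if $H_{m-1}(\theta) \ne H_{m-1}(\eta)$. So let both windows equal $K = [c,d]$, and suppose that $A_\theta = K^+$ and $A_\eta = K^-$. Then $c-1, d+1 \in \XX$, and we put $\theta^* := \theta_{d+1,c-1}$.

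If $\theta$ were not flexible, then $H_m(\theta) = K^+$, so $\theta^* \le \theta < \eta$. Then $H_m(\eta) = K^+ \ne A_\eta$, and $\eta$ is flexible. Thus $K^-$ has probability at least $\gamma$ at $\theta^*$ and at $\eta$, and by Lemma~\ref{Unimodal} also at $\theta$. So $\theta$ is flexible after all.

If $\eta$ were not flexible, then $H_m(\eta) = K^-$, so $\theta < \eta < \theta^*$. Since $K^+$ has probability at least $\gamma$ at $\theta$ and at $\theta^*$, the same holds at $\eta$. So $\eta$ is flexible too.

Now $A_\theta = K^+$ means that $D_\theta(K) \le 0$. Lemma~\ref{Unimodal} gives $D_\eta(K) < 0$, whence $A_\eta = K^+$, a contradiction.

\emph{Step 2: For fixed $\theta$ and all $\eta$ close to $\theta$, we have $A_\theta \le A_\eta$ if $\eta > \theta$, and $A_\eta \le A_\theta$ if $\eta < \theta$.}
Let $m := m(\theta)$. Since $P_\eta \to P_\theta$ in total variation and $P_\theta(H_{m+1}(\theta)) > \gamma$, we have $m(\eta) \in \{m, m+1\}$ near $\theta$. By Step~1 we may assume that $m(\eta) = m+1$. Put $K = [c,d] := H_m(\eta)$, so that $P_\eta(K) < \gamma$.

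Only finitely many windows of size $m$ have $P_\theta$-probability above $\gamma/2$. For $\eta$ sufficiently close to $\theta$ it follows that $K$ is a most probable window under $P_\theta$ as well, and that $P_\theta(K) = \gamma$. In particular, $A_\theta$ is also most probable under $P_\theta$.

If $\eta > \theta$, then $A_\theta \le H_m(\theta) \le K$ by (W3), and $D_\eta(K) < 0$ by Lemma~\ref{Unimodal}. If $\eta < \theta$, then $D_\eta(K) > 0$. In that case $z := \min A_\theta$ satisfies $f_\theta(z+m) \le f_\theta(z)$, hence $f_\eta(z+m) < f_\eta(z)$, and thus $K \le A_\theta$. It remains to show that
\begin{equation}
\label{eq:growth}
	A_\eta = K^+ \ \ \text{if} \ \eta > \theta , \qquad
	A_\eta = K^- \ \ \text{if} \ \eta < \theta .
\end{equation}
If $c-1 \notin \XX$, then $A_\eta = K^+$ and $D_\eta(K) < 0$, so $\eta > \theta$. The case $d+1 \notin \XX$ is analogous. Otherwise $P_\theta(K^\pm) > \gamma$, so $P_\eta(K^\pm) > \gamma$ for $\eta$ close to $\theta$. Lemma~\ref{Key}, applied at $\theta$, shows that $K^\pm$ have probability at least $P_\theta(K) = \gamma$ at $\theta_{d+1,c-1}$. Hence $\eta$ is flexible, and \eqref{eq:growth} follows from the sign of $D_\eta(K)$.

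A function on an interval which is nondecreasing at every point in the sense of Step~2 is nondecreasing, by compactness. Finally, $C_\alpha^*(x)$ is the intersection of the sets $\{\theta : \max A_\theta \ge x\}$ and $\{\theta : \min A_\theta \le x\}$. This proves part~(a).

As to part~(b), the rule commutes with reflection unless two points of $\XX$ are equally probable or $D_\theta(H_{m-1}) = 0$. By Lemma~\ref{Unimodal} this excludes only countably many $\theta$. In view of the monotonicity in~(a), these do not affect the bounds.

For part~(c), suppose that $w_x^2 < w_{x-1} w_{x+1}$, and put $\theta := \theta_{x+1,x-1}$. The finite set $S := \{y : f_\theta(y) > f_\theta(x)\}$ contains $x \pm 1$ but not $x$. Every other set with at most $\#S$ points has probability at most $P_\theta(S) - \epsilon$, where $\epsilon := \min_{y \in S} f_\theta(y) - f_\theta(x) > 0$. With $\gamma := P_\theta(S) - \epsilon/2$, the set $S$ is the only minimal acceptance region on a neighborhood of $\theta$. But intervals with nondecreasing bounds have acceptance regions without gaps, except at countably many parameters.
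\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Linear}]
We relabel the two distributions as $P$ and $Q$ such that either $Q = P^\ell$ with $\ell$ increasing, or $P = Q^\ell$ with $\ell$ decreasing. The claim is that $A(P) \le A(Q)$. By Lemma~\ref{Step}~(a), any window $M$ satisfies $Q(M^+) \ge P(M)$ and $P(M^-) \ge Q(M)$. In particular, $|m(P) - m(Q)| \le 1$.

\emph{Case 1: $m(Q) = m(P) + 1$.}
Let $I := A(P)$ and $K := H_{m(P)}(Q)$. Then $Q(I) < \gamma \le P(I)$, so $D_Q(I) \le 0$ by Lemma~\ref{Step}~(b). Moreover $Q(I^+) \ge \gamma$, and $Q(I) > 0$ because $m(Q) > 1$. Lemma~\ref{Darroch} yields $I \le K$. If $I < K$, then $A(Q) \ge K^- \ge I^+$. If $I = K$, then either $Q(K^-) < \gamma$, or $Q$ is flexible by Lemma~\ref{Darroch}, and in both cases $A(Q) = K^+$. Hence $A(Q) \ge I^+ \ge A(P)$.

\emph{Case 2: $m(Q) = m(P) - 1$.}
Let $I := A(Q)$ and $K := H_{m(Q)}(P)$. Now $P(I^-) \ge \gamma$ and $0 < P(I) < \gamma \le Q(I)$. So $D_P(I) > 0$ by Lemma~\ref{Step}~(b), and $I \ge K$ by Lemma~\ref{Darroch}. If $I > K$, then $A(P) \le K^+ \le I^-$. If $I = K$, then $A(P) = K^-$, as in Case~1. Hence $A(P) \le I^- \le A(Q)$.

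\emph{Case 3: $m(P) = m(Q) = m$.}
By (W3) we only have to exclude that $m \ge 2$, $H_{m-1}(P) = H_{m-1}(Q) = K$, $A(P) = K^+$ and $A(Q) = K^-$.

If $P(K^-) < \gamma$, then $K^- < H_m(P)$. Lemmas~\ref{Darroch} and \ref{Step}~(b) give $D_P(K^-) \le 0$ and $Q(K^-) \le P(K^-) < \gamma$, which is impossible. If $Q(K^+) < \gamma$, then $K^+ > H_m(Q)$. The same lemmas give $D_Q(K^+) > 0$ and $Q(K^+) > P(K^+) \ge \gamma$, which is impossible too.

Thus $P$ and $Q$ are both flexible. But then $D_P(K) \le 0 < D_Q(K)$, contrary to Lemma~\ref{Step}~(b).
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{Data}]
The rule commutes with shifts. Multiplying the weights of $\Bin(n+1,p)$ by $n+1-x$ gives $\Bin(n,p)$, and multiplying them by $x$ gives $\Bin(n,p)$ shifted by one. By Theorem~\ref{Linear},
\[
	A(\Bin(n,p)) \ \le \ A(\Bin(n+1,p)) \ \le \ A(\Bin(n,p)) + 1 .
\]
This yields (a) and the binomial part of (c).

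If $\mathbf{n}'$ arises from $\mathbf{n}$ by increasing $n_{11}$ by one, then $P_\theta^{\mathbf{n}}\{t\} \propto (n_{11}+1+t) P_\theta^{\mathbf{n}'}\{t\}$. Hence $A(P_\theta^{\mathbf{n}'}) \le A(P_\theta^{\mathbf{n}})$ for all $\theta$, and the bounds at $t = 0$ are at least as large for $\mathbf{n}'$ as for $\mathbf{n}$. The other three cells are treated in the same way, with a decreasing factor for $n_{12}$ and $n_{21}$.

Finally, $\Hyp(N,R,n)$ arises from $\Hyp(N+1,R,n)$ by the factor $N+1-R-n+x$, and from $\Hyp(N+1,R+1,n)$ by the factor $R+1-x$. Therefore
\[
	A(\Hyp(N+1,R,n)) \ \le \ A(\Hyp(N,R,n)) \ \le \ A(\Hyp(N+1,R+1,n)) .
\]
This proves (c), the case of a sample comprising the whole population being trivial.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Tails}]
In part~(a) it suffices to consider Bernoulli sums. The Poisson case follows by binomial approximation if $f(x) > f(y)$, and then by continuity. By reflection we may assume that $x < y$. If $f(y) = 0$, then $P(X > y) = 0$. Otherwise we tilt $P$ upwards until $f(x) = f(y)$. This does not decrease $P(X > y)/f(y)$ and does not increase $P(X < x)/f(y)$. So we have to show that $f(x) = f(y) > 0$ implies
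\[
	\Delta \ := \ P(X \le x) - P(X > y) \ \ge \ 0 .
\]

We reduce this to the binomial case by the method of Hoeffding (1956). Let $X$ be a sum of Bernoulli variables with parameters $p_1, \ldots, p_n$, and suppose that $\Delta < 0$. Tilting downwards produces parameters with $\Delta = 0$ and $f(x) > f(y)$. Maximize $f(x) - f(y)$ over all points of $[0,1]^n$ with $\Delta = 0$, and among the maximizers choose one with maximal $\sum_i p_i^2$.

Suppose that $0 < p_i < p_j < 1$. Then $(s,t) := (p_i + p_j, p_i p_j)$ may vary in an open set, and both $\Delta$ and $f(x) - f(y)$ are affine in $(s,t)$. On some segment centered at the given point, $\Delta$ vanishes. By maximality, $f(x) - f(y)$ is constant there. But $p_i^2 + p_j^2 = s^2 - 2t$ is convex and nonconstant on the segment, so it is not maximal at the center.

Hence the maximizer is a shifted binomial distribution with $\Delta = 0$ and $f(x) > f(y)$. It has $P(X > y) \ge f(x) > 0$, so $f(y) > 0$. Tilting upwards until $f(x) = f(y)$ gives $\Delta < 0$, which contradicts Lemma~\ref{Binomial}.

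For part~(b) we only use that $A(P) = [c,d]$ is an acceptance region of minimal size $m$ which is a mode or contains a most probable window of size $m-1$. These properties are invariant under reflection, so it suffices to treat the left tail.

If $m = 1$, then (a) for the pair $(c,c+1)$ gives $P(X > c+1) \le F(c+1)$, so $F(c+1) \ge 1/2$. If $m \ge 2$, then $[c,d-1]$ or $[c+1,d]$ is most probable, and by log-concavity $f(c+1) \ge f(d+1)$ in both cases. Part~(a) gives $P(X > d) \le F(c) + 2f(c+1)$. Since $[c+1,d]$ is too short,
\[
	\alpha \ < \ F(c) + P(X > d) \ \le \ 2F(c+1) .
\]

For the other inequality we start from $F(c-1) + P(X > d) \le \alpha$. If $f(c-1) \le f(d)$, then (a) gives $F(c-2) \le P(X > d) + f(c-1)$, whence $2F(c-2) \le \alpha$. If $f(c-1) > f(d)$, then $m \ge 2$, and by log-concavity $[c+1,d]$ is not most probable. So $[c,d-1]$ is, and $f(c-1) \le f(d-1)$. Now (a) gives $F(c-2) \le P(X > d) + 2f(c-1)$, whence
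\[
	2F(c-2) \ \le \ \alpha + f(c-1) .
\]
If $2f(c-2) \ge f(c-1)$, this implies $2F(c-3) \le \alpha$. Otherwise log-concavity yields $F(c-2) \le f(c-1)$, so that $2F(c-2) \le F(c-1) \le \alpha$.

Finally, $\theta < b_\alpha^*(x)$ implies $\min A_\theta \le x$ and thus $F_\theta(x+1) > \alpha/2$. Similarly, $\theta > b_\alpha^*(x)$ implies $F_\theta(x-2) \le \alpha/2$. This proves the inequalities for $b_\alpha^*$, and those for $a_\alpha^*$ are analogous.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Formula}]
The window $[x+1,k]$ is most probable at $\theta_{k,x}$, so Lemma~\ref{Key} gives $g(k) \le g(k+1)$. If $g < \gamma$ throughout, then $N := \max(\XX)$ is finite and $\eta := b_\alpha(x) > \theta_{N,x}$. Above $\theta_{N,x}$, the window $[x+1,N]$ is the unique most probable one of its size. Hence it equals $A_\eta$. Slightly below $\eta$ more points are needed, so $\min A_\theta \le x$ there. This proves (a).

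If $k = x+1$, then $A_\theta = \{x+1\}$ at $\theta_{x+1,x}$, while $\min A_\theta \le h_1 \le x$ for smaller $\theta$.

Now let $k > x+1$, and write $s := \#K$, $J := [\theta_{k-1,x}, \theta_{k,x+1}]$ and $\theta^* := \theta_{k,x}$. We have $H_s(\theta) = K$ for $\theta \in J$, except at the right endpoint. Moreover $\theta^* \in T$, and $T$ is a compact interval by Lemma~\ref{Unimodal}. Thus any $\theta \in T$ with $\theta < \max J$ and $P_\theta(K) < \gamma$ has $m(\theta) = s+1$ and is flexible. Let $u$ be the smallest maximizer in question.

Suppose first that $P_u(K) \ge \gamma$. Then $u$ is the smallest point of $J$ with this property. Since $g(k-1) < \gamma$, we have $u > \min J$ and $P_u(K) = \gamma$. Hence $m(u) = s$, and all windows of size $s$ to the left of $K$ have smaller probability, so $\min A_u > x$. Slightly below $u$, the parameter is flexible and $D_\theta(K) > 0$, so $A_\theta = K^-$ contains $x$. Thus $b_\alpha^*(x) = u$.

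Otherwise $P_\theta(K) < \gamma$ on $J$. Then $m(u) = s+1$, and $m(\theta) \in \{s+1,s+2\}$ near $u$. For $\theta$ slightly below $u$ we claim that $\min A_\theta \le x$. If $\theta \in T$, then $D_\theta(K) > 0$ and $A_\theta = K^-$. If not, then $\theta < \theta^*$, and one of three cases occurs:
\begin{itemize}
\item $m(\theta) = s+2$, and $\min A_\theta \le h_{s+1} \le x$;
\item $m(\theta) = s+1$ and $\theta < \min J$, and $\min A_\theta \le h_s \le x$;
\item $m(\theta) = s+1$ and $\theta \in J$, so that $P_\theta(K^+) < \gamma$ and $A_\theta = K^-$.
\end{itemize}
For $\theta$ slightly above $u$ we claim that $\min A_\theta > x$. If $m(\theta) = s+2$, then $P_u(H_{s+1}(u)) = \gamma$, which forces $P_u(K^-) = P_u(K^+)$ and $u = \theta^*$. By \eqref{eq:growth}, $\min A_\theta = h_{s+1}(\theta) \ge x+1$. If $m(\theta) = s+1$, there are again three cases:
\begin{itemize}
\item $\theta \ge \max J$, and $\min A_\theta \ge h_s - 1 \ge x+1$;
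\item $\theta < \max J$ and $\theta \in T$, so that $D_\theta(K) < 0$ and $A_\theta = K^+$;
\item $\max T < \theta < \max J$, so that $P_\theta(K^-) < \gamma$ and $A_\theta = K^+$.
\end{itemize}
Hence $b_\alpha^*(x) = u$ in this case too.
\end{proof}

The first lemma below is a standard variation diminishing property. The second one is the crucial inequality behind Theorem~\ref{Existence}. Its proof adapts the comparison with geometric weights which D\"umbgen (2021) used for his Theorem~1~(b). The third one extends to windows the relation between mean and mode found by Darroch (1964).

\begin{Lemma}
\label{Unimodal}
Let $K$ be a window with $0 < P_\theta(K) < 1$. If $D_\theta(K) \le 0$, then $D_\eta(K) < 0$ for all $\eta > \theta$. In particular, $\{\eta : P_\eta(K) \ge \gamma\}$ is an interval.
\end{Lemma}

\begin{Lemma}
\label{Key}
Let the weights be log-concave, and let $K = [c,d]$ with $c-1, d+1 \in \XX$ and $\theta^* := \theta_{d+1,c-1} \in \Theta$. If $K$ is a most probable window of its size under $P_\theta$, then
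\[
	P_\theta(K) \ \le \ P_{\theta^*}(K^+) \ = \ P_{\theta^*}(K^-) .
\]
\end{Lemma}

\begin{Lemma}
\label{Darroch}
Let $P$ be a Bernoulli sum, and let $M$ be a window of size $k$ with $P(M) > 0$. Then $D_P(M) \le 0$ if $M < H_k$, and $D_P(M) > 0$ if $M > H_k$. Moreover, if $m(P) \ge 2$ and both extensions of $H_{m(P)-1}$ have probability at least $\gamma$, then $P$ is flexible.
\end{Lemma}

\begin{Lemma}
\label{Step}
Let $Q = P^\ell$ for a Bernoulli sum $P$ and an increasing affine $\ell$, or let $P = Q^\ell$ for a Bernoulli sum $Q$ and a decreasing affine $\ell$.

\noindent
\textbf{(a)} \ Both distributions are Bernoulli sums, $P \lr Q$, and there are random variables $X \sim P$ and $Y \sim Q$ with $X \le Y \le X+1$.

\noindent
\textbf{(b)} \ For any window $M$ with $P(M) > 0$,
\[
	D_P(M) \le 0 \quad\Longrightarrow\quad Q(M) \le P(M)
	\quad\Longrightarrow\quad D_Q(M) \le 0 .
\]
\end{Lemma}

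\begin{Lemma}
\label{Binomial}
Let $P = \Bin(n,p)$ have weights $f$. If $x < y$ and $f(x) = f(y) > 0$, then $P(X > y) \le P(X \le x)$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{Unimodal}]
Let $K = [c,d]$. The derivative of $D_\theta(K)$ is the covariance of $(X - \Ex_\theta X)^2$ and $1_{[X \in K]}$. At a zero of $D_\theta(K)$ we may replace the square by $(X-c)(X-d)$. This function is nonpositive on $K$ and positive elsewhere, so the covariance is negative. Thus every zero of $D_\theta(K)$ is a strict crossing from above, and there is at most one.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{Key}]
The statement is invariant under reflection and trivial for $\theta = \theta^*$, so let $\theta < \theta^*$. After shifting, tilting and rescaling we have $K = [1,k-1]$, $\theta^* = 0$, $w_0 = w_k = 1$ and $\theta = -\delta < 0$. Since $K$ is most probable, $f_\theta(0) \le f_\theta(k-1)$. This means that
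\begin{equation}
\label{eq:slope}
	s \ := \ \log w_{k-1} \ \ge \ (k-1)\delta \ > \ 0 .
\end{equation}
Define
\begin{align*}
	L &:= \sum_{y \le 0} w_y e^{-\delta y} , &
	N &:= \sum_{y=1}^{k-1} w_y e^{-\delta y} , &
	R &:= \sum_{y \ge k} w_y e^{-\delta y} , \\
	L_* &:= \sum_{y \le 0} w_y , &
	N_* &:= \sum_{y=1}^{k} w_y , &
	R_* &:= \sum_{y > k} w_y .
\end{align*}
The assertion is that $(L_* + R_*)/N_* \le (L + R)/N$. Since $L_* \le L$ and $N \le N_*$, it suffices to show that $(R_*/R)(N/N_*) \le 1$.

Let bars denote the same sums for the weights $\bar{w}_y := e^{s(k-y)}$. The ratio $w_y/\bar{w}_y$ is log-concave and equals one at $k-1$ and at $k$. So it is nondecreasing for $y \le k$ and nonincreasing for $y \ge k$.

Now $R_*/R$ is the mean of the nondecreasing function $1_{[y > k]} e^{\delta y}$ under weights proportional to $w_y e^{-\delta y}$ on $[k,\infty)$. Replacing $w$ by $\bar{w}$ makes this distribution larger in likelihood ratio order, so $R_*/R \le \bar{R}_*/\bar{R}$. Similarly, $N/N_*$ is the mean of the nonincreasing function $1_{[y < k]} e^{-\delta y}$ under weights proportional to $w_y$ on $[1,k]$. Here the replacement makes the distribution smaller, so $N/N_* \le \bar{N}/\bar{N}_*$. Summing the geometric series,
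\[
	\frac{R_*}{R} \cdot \frac{N}{N_*}
	\ \le \ \frac{\bar{N}/\bar{R}}{\bar{N}_*/\bar{R}_*}
	\ = \ \frac{e^{(s+\delta)(k-1)} - 1}{e^{sk} - 1} ,
\]
and this is at most one by \eqref{eq:slope}.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{Darroch}]
The degenerate case is trivial. So let $X = B_1 + \cdots + B_n$ with parameters $p_i \in (0,1)$, and let $P_i$ be the law of $X - B_i$. Then
\[
	D_P(M) \ = \ \sum_{i=1}^n p_i (1 - p_i) \bigl( P_i(M-1) - P_i(M) \bigr) .
\]
The distribution $P$ is a mixture of $P_i$ and its shift by one, so it lies between them in likelihood ratio order. By (W3), $H_k(P_i) \le H_k(P) \le H_k(P_i) + 1$.

If $M < H_k(P)$, then $M \le H_k(P_i)$, and all summands are nonpositive by (W1). If $M > H_k(P)$, then $M - 1 \ge H_k(P_i)$. Hence $P_i(M-1) \ge P(M) > 0$, and all summands are positive.

For the last assertion, write $P = P_\theta$ and $K = H_{m-1}$, and let $\theta^*$ be the parameter at which $K^-$ and $K^+$ are equally probable. For $\eta < \theta^*$ we have $P_\eta(K^-) > P_\eta(K^+)$, so $K^+ > H_m(\eta)$ and $D_\eta(K^+) > 0$. For $\eta > \theta^*$ we get $D_\eta(K^-) \le 0$ in the same way. Thus $P_{\theta^*}(K^\pm) \ge \min\{P_\theta(K^-), P_\theta(K^+)\} \ge \gamma$.
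\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{Step}]
For part~(a) it suffices, by reflection, to consider $Q = P^\ell$. With the notation of the preceding proof we may take $\ell(x) = x + s$ with $s \ge 0$. Clearly $P \lr Q$. If $G$ is the generating function of $P$, then that of $Q$ is proportional to
\[
	s G(z) + z G'(z) \ = \ G(z) \Bigl( s + \sum_{i=1}^n \frac{p_i z}{1 - p_i + p_i z} \Bigr) .
\]
It has only real zeros, by Rolle's theorem applied to $|z|^s G(z)$ on $(-\infty,0]$. The formula also shows that $Q$ is a mixture of the laws of $X$ and of $X - B_i + 1$, $1 \le i \le n$. This is the usual size bias coupling, and it gives $X \le Y \le X+1$.

For part~(b) we first prove the following claim: If $R$ is a Bernoulli sum and $S = R^\ell$ with $\ell(x) = x - l$, then
\begin{equation}
\label{eq:claim}
	R(M) < 1 , \ \ S(M) > 0 , \ \ D_R(M) \le 0
	\quad\Longrightarrow\quad D_S(M) < 0 .
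\end{equation}
We may assume that $M = [c,d]$ lies in the support of $R$, so that $l \le c$. Let $\mu \le d$ be the conditional mean of $S$ on $M$, and write
\[
	\varphi(x) \ := \ (x - \mu)(x - l) \ = \ (x - c)(x - d) + v(x) .
\]
The function $v$ is affine with slope $c + d - \mu - l \ge 0$. The inequality $D_R(M) \le 0$ means that $\Ex_R(X \,|\, M) \le \Ex_R(X \,|\, M^c)$. Therefore
\[
	\Ex_R(\varphi \,|\, M^c) \ > \ \Ex_R(v \,|\, M^c)
	\ \ge \ \Ex_R(v \,|\, M) \ \ge \ \Ex_R(\varphi \,|\, M) \ = \ 0 .
\]
Hence $\Ex_R \varphi > 0$. So the mean of $S$ exceeds $\mu$, which proves \eqref{eq:claim}.

If $Q = P^\ell$, then $Q(M) - P(M)$ is a positive multiple of $D_P(M)$. So the first two statements in~(b) are equivalent. They imply the third one by \eqref{eq:claim}, the cases $P(M) = 1$ and $Q(M) = 0$ being trivial. If $P = Q^\ell$, then $Q(M) - P(M)$ is a positive multiple of $D_Q(M)$, and the last two statements are equivalent. If they fail, then $Q(M) < 1$, and the reflected version of \eqref{eq:claim} gives $D_P(M) > 0$.
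\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{Binomial}]
We may assume that $y < n$. With $q := 1 - p$ and $r(t) := qt/(p(n+1-t))$ we have $f(k-1) = r(k) f(k)$. For $s, t \in (0,n+1)$,
\[
	r(s) r(t) \ = \ \frac{q^2}{p^2} \cdot \frac{st}{st + (n+1)(n+1-s-t)} .
\]
For fixed $s+t$, this is nondecreasing in $|s-t|$ if $s+t \ge n+1$, and nonincreasing if $s+t \le n+1$. With $z := (x+y+1)/2$, the equation $f(x) = f(y)$ gives
\begin{equation}
\label{eq:product}
	\prod_{k=x+1}^{y} r(k) \, r(2z - k) \ = \ 1 .
\end{equation}

If $2z \ge n+1$, it follows that $r(x-j) \, r(y+1+j) \ge 1$ for $0 \le j < n-y$. By induction, $f(x-j) \ge f(y+j)$ for all $j \ge 0$, and the assertion follows.

Now let $2z \le n$. Then \eqref{eq:product} gives $r(z) \ge 1$, so $z \ge np$. The ratios $\rho_j := f(x-j)/f(y+1+j)$, $0 \le j \le x$, satisfy $\rho_0 = r(y+1) > 1$. Moreover, $\rho_{j+1}/\rho_j = r(x-j) \, r(y+2+j)$ is nonincreasing in $j$. Hence there is an index $i \ge 0$ such that
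\[
	d_j \ := \ f(x-j) - f(y+1+j)
\]
is nonnegative for $j \le i$ and nonpositive for $j > i$. Using $z \ge np$ and the telescoping identities
\[
	\sum_{k \le x} (np - k) f(k) = p(n-x) f(x) , \qquad
	\sum_{k > y} (k - np) f(k) = p(n-y) f(y) ,
\]
we obtain $\sum_{k \le x} (z-k) f(k) \ge \sum_{k > y} (k-z) f(k)$. In other words, $\sum_{j \ge 0} u_j d_j \ge 0$ with the positive, increasing numbers $u_j := z - x + j$. Consequently,
\[
	u_i \bigl( P(X \le x) - P(X > y) \bigr) \ = \ \sum_{j \ge 0} u_i d_j
	\ \ge \ \sum_{j \ge 0} u_j d_j \ \ge \ 0 . \qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bartroff}
	\textsc{Bartroff, J., G.\ Lorden} and \textsc{L.\ Wang} (2022).
	Optimal and fast confidence intervals for hypergeometric successes.
	arXiv:2109.05624.
\bibitem{Blaker}
	\textsc{Blaker, H.} (2000).
	Confidence curves and improved exact confidence intervals for discrete distributions.
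	\textsl{Canad.\ J.\ Statist.\ \textbf{28}}, 783--798.
\bibitem{Blyth}
	\textsc{Blyth, C.R.} and \textsc{H.A.\ Still} (1983).
	Binomial confidence intervals.
	\textsl{J.\ Amer.\ Statist.\ Assoc.\ \textbf{78}}, 108--116.
\bibitem{Casella}
	\textsc{Casella, G.} (1986).
	Refining binomial confidence intervals.
	\textsl{Canad.\ J.\ Statist.\ \textbf{14}}, 113--129.
\bibitem{Clopper}
	\textsc{Clopper, C.J.} and \textsc{E.S.\ Pearson} (1934).
	The use of confidence or fiducial limits illustrated in the case of the binomial.
	\textsl{Biometrika \textbf{26}}, 404--413.
\bibitem{Crow}
	\textsc{Crow, E.L.} (1956).
	Confidence intervals for a proportion.
	\textsl{Biometrika \textbf{43}}, 423--435.
\bibitem{CrowGardner}
	\textsc{Crow, E.L.} and \textsc{R.S.\ Gardner} (1959).
	Confidence intervals for the expectation of a Poisson variable.
	\textsl{Biometrika \textbf{46}}, 441--453.
\bibitem{Darroch1964}
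	\textsc{Darroch, J.N.} (1964).
	On the distribution of the number of successes in independent trials.
	\textsl{Ann.\ Math.\ Statist.\ \textbf{35}}, 1317--1321.
\bibitem{Duembgen}
	\textsc{D\"umbgen, L.} (2021).
	Exact confidence bounds in discrete models -- algorithmic aspects of Sterne's method.
	arXiv:2111.12937.
\bibitem{Fay}
	\textsc{Fay, M.P.} (2010).
	Two-sided exact tests and matching confidence intervals for discrete data.
	\textsl{R Journal \textbf{2}}, 53--58.
\bibitem{FayHunsberger}
	\textsc{Fay, M.P.} and \textsc{S.A.\ Hunsberger} (2021).
	Practical valid inferences for the two-sample binomial problem.
	\textsl{Statist.\ Surveys \textbf{15}}, 72--110.
\bibitem{Hoeffding}
	\textsc{Hoeffding, W.} (1956).
	On the distribution of the number of successes in independent trials.
	\textsl{Ann.\ Math.\ Statist.\ \textbf{27}}, 713--721.
\bibitem{Lehmann}
	\textsc{Lehmann, E.L.} (1986).
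	\textsl{Testing Statistical Hypotheses (2nd edition).}
	Wiley, New York.
\bibitem{Schilling}
	\textsc{Schilling, M.F.} and \textsc{J.A.\ Doi} (2014).
	A coverage probability approach to finding an optimal binomial confidence procedure.
	\textsl{Amer.\ Statist.\ \textbf{68}}, 133--145.
\bibitem{Sterne}
	\textsc{Sterne, T.E.} (1954).
	Some remarks on confidence or fiducial limits.
	\textsl{Biometrika \textbf{41}}, 275--278.
\bibitem{Thulin}
	\textsc{Thulin, M.} and \textsc{S.\ Zwanzig} (2017).
	Exact confidence intervals and hypothesis tests for parameters of discrete distributions.
	\textsl{Bernoulli \textbf{23}}, 479--502.
\bibitem{Vatutin}
	\textsc{Vatutin, V.A.} and \textsc{V.G.\ Mikhailov} (1982).
	Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles.
	\textsl{Theory Probab.\ Appl.\ \textbf{27}}, 734--743.
\bibitem{Vos}
	\textsc{Vos, P.W.} and \textsc{S.\ Hudson} (2008).
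	Problems with binomial two-sided tests and the associated confidence intervals.
	\textsl{Aust.\ N.\ Z.\ J.\ Stat.\ \textbf{50}}, 81--89.
\bibitem{Wang}
	\textsc{Wang, W.} (2015).
	Exact optimal confidence intervals for hypergeometric parameters.
	\textsl{J.\ Amer.\ Statist.\ Assoc.\ \textbf{110}}, 1491--1499.
\end{thebibliography}

\end{document}
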